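# Learning Sums of Independent Integer Random Variables by Counting Collisions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Add up $n$ independent random variables, each with its own arbitrary distribution on $\{0,1,\dots,k-1\}$. Why can the sum be learned from a number of samples that does not grow with $n$? Daskalakis, Diakonikolas, O'Donnell, Servedio and Tan proved that $\mathrm{poly}(k/\epsilon)$ samples and time suffice for total variation error $\epsilon$, by way of a new limit theorem. Diakonikolas, Kane and Stewart gave a second proof, based on Fourier sparsity. We give a short, self-contained proof that uses neither a limit theorem nor Fourier analysis. The algorithm builds $k-1$ histograms whose cells are arithmetic progressions, and keeps the one in which the most pairs of samples collide.

We also reprove the limit theorem of Daskalakis et al., using a single telescoping sum of characteristic functions. This separate argument lowers their sparsity bound from $k^9/\epsilon^4$ to $k^4/\epsilon^2$.

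## 1 Introduction

In *density estimation* (see [DL01]), a learner sees independent draws of an unknown random variable $S$. Its task is to describe a random variable $\widetilde S$ that is, with good probability, within total variation distance $\epsilon$ of $S$. This paper revisits a basic positive result in this model, the learnability of sums of independent bounded integer random variables, and gives it an elementary proof.

### 1.1 The learning problem for independent integer sums.

Following [DDO+13], call $S=X_1+\cdots+X_n$ a *$k$-SIIRV* if the $X_j$ are independent and take values in $\{0,1,\dots,k-1\}$. Their distributions may all be different. The case $k=2$ was treated in [DDS12], and there the distribution of $S$ is unimodal. For larger $k$ it can oscillate. For example, if all summands but one are even, then the remaining summand alone decides the parity of $S$, however large $n$ is. A histogram whose cells are intervals would erase this information.

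**The main learning result.** We prove the main theorem of [DDO+13], with an explicit polynomial.

**Theorem 1.1 (Main Learning Result).** *There is an algorithm that, given $k$, $\epsilon$ and access to samples of any $k$-SIIRV $S$, draws $O(k^6/\epsilon^5)$ samples and runs in time $\mathrm{poly}(k/\epsilon)$. It returns a succinct description of a random variable $\widetilde S$, and $d_{\mathrm{TV}}(S,\widetilde S)\le\epsilon$ with probability at least $9/10$.*

As in [DDO+13], time is measured on a word RAM, where arithmetic on $O(\log n)$-bit integers has unit cost.

### 1.2 Prior work and the present techniques.

The original proof of Theorem 1.1 rests on a structural result. We prove it in the following sharper form; Theorem 1.2 of [DDO+13] has $k^9/\epsilon^4$ in the first alternative.

**Theorem 1.2 (Structural Result).** *Let $S$ be a $k$-SIIRV with mean $\mu$ and variance $\sigma^2$, and let $0<\epsilon<1$. At least one of the following holds in total variation distance:*

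1. *$S$ is within $\epsilon$ of a random variable whose values lie among at most $k^4/\epsilon^2$ consecutive integers.*
2. *$S$ is within $O(\epsilon)$ of $cZ+Y$ for some integer $1\le c\le k-1$. Here $Y$ takes values in $\{0,\dots,c-1\}$, and $Z$ is an independent discretized normal with parameters $\mu/c$ and $\sigma^2/c^2$.*

In [DDO+13], the structural result is obtained by dividing the values of the summands into light and heavy ones and passing to the gcd of the heavy values. Bézout's identity then allows the use of a normal approximation proved by Stein's method [CGS11]. The learner has separate procedures for the two alternatives, calls an algorithm of [CDSS13], and ends with a tournament among hypotheses.

The simplest earlier proof of $\mathrm{poly}(k/\epsilon)$ learnability that we know is due to Diakonikolas, Kane and Stewart [DKS16]. They locate and count the large Fourier coefficients of $S$. Their algorithm estimates the mean and variance and then truncates the empirical discrete Fourier transform. The result is specified by its Fourier coefficients, and a further construction turns it into a sampler. We use two devices that appear in their analysis: differences of independent copies of the summands, and the passage from $\ell_2$ to $\ell_1$ error on the effective support.

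De, Long and Servedio learn by smoothing and shift-invariance, which is also the principle used here. They apply it to integer sums with sparse collective support [DLS18a], where they rely on limit theorems and hypothesis testing, and to densities on $\mathbb R^d$ [DLS18b].

On the structural side, the closest later work is that of Dolgopyat and Hafouta [DH22]. For fixed $k$, they expand $\Pr[S=x]$ to all orders with periodic corrections. They also factor the characteristic function near rational frequencies, as we do in Lemma 3.1. Their factorization uses power series, after separating out some of the summands, and their theorem leaves the dependence on $k$ unspecified.

**The idea behind Theorem 1.1.** A learner does not need the shape of $S$, or even its true period. It needs only *one* step $c<k$ such that $S$ and $S+c$ are close, and the pigeonhole principle supplies one. Generate each $X_j$ by drawing two copies and choosing between them with a fair coin. Some gap $c$ between the copies accounts for at least a $1/k$ share of the variance. The coins attached to that gap form a binomial, which smooths $S$ along progressions of step $c$. So a histogram on such progressions is accurate.

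The learner does not know $c$. But a histogram is an orthogonal projection of the empirical distribution, so the best-fitting step is simply the one with the most collisions. Small variance needs no separate treatment, because the cells then shrink to single points.

The ingredients are classical, and the contribution is to show that they suffice. Finding a binomial inside a sum is the Bernoulli part method [Min73, DM95]. The two estimates it gives in Lemma 4.1 are versions of the Kolmogorov–Rogozin inequality [Rog61] and of the shift bounds in [BX99, MR07]. A related two-stage sampling appears in Section 3 of [DDO+13]. Selecting a histogram by least squares is standard in statistics [Rud82, BM97]. We prove everything that we need from these sources.

**The idea behind Theorem 1.2.** For the same $c$, the residue of $S$ modulo $c$ is nearly independent of the rough size of $S$. A summand can correlate the two only to the extent that it randomizes the residue, and this randomization damps the effect of all later summands. The errors therefore telescope, and no distinction between light and heavy values is needed.

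**The form of the hypothesis.** The output consists of a step $b$, a length $L$, and the list of samples. The numbers $b$ and $L$ define a partition of $\mathbb Z$ into arithmetic progressions. To draw $\widetilde S$, pick a random sample from the list and return a uniformly random point of its progression. To evaluate $\Pr[\widetilde S=x]$, count the samples in the progression containing $x$.

### 1.3 Discussion: What does the simpler proof give up?

Our sample bound is smaller than that of [DDO+13], whose sparse case alone uses on the order of $k^9/\epsilon^6$ samples. It is larger than the nearly optimal $\widetilde O(k/\epsilon^2)$ of [DKS16], which we do not recover. We have made no attempt to optimize exponents or constants.

## 2 Definitions and Basic Tools

This section contains all that the two proofs share. Sections 3 and 4 do not depend on each other, so a reader who wants only Theorem 1.1 can skip Section 3.

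### 2.1 Definitions

We assume $k\ge2$ and $0<\epsilon<1$, since the other cases are trivial. All implied constants are absolute. Throughout, $S=X_1+\cdots+X_n$ is a $k$-SIIRV with mean $\mu$, variance $\sigma^2$ and mass function $p$. For mass functions on $\mathbb Z$,
$$d_{\mathrm{TV}}(p,q)=\tfrac12\|p-q\|_1=\sum_x\max\{p(x)-q(x),0\}.$$
A *discretized normal* with parameters $\nu,\tau^2$ is a draw from $N(\nu,\tau^2)$ rounded to the nearest integer.

Let $(X_1',\dots,X_n')$ be an independent copy of $(X_1,\dots,X_n)$.

**Definition 2.1.** The *weight* of a gap $d\in\{1,\dots,k-1\}$ is $w_d=\sum_j\Pr[\,|X_j-X_j'|=d\,]$. The *dominant step* $c$ is a gap that maximizes $d^2w_d$. We write $w=w_c$.

Since $2\sigma^2=\sum_j\mathbf E(X_j-X_j')^2=\sum_d d^2w_d$, we have
$$2\sigma^2\le kc^2w.\tag{1}$$

### 2.2 Two facts from probability

**Fact 2.2.** *For $0<\delta<1$, let $I_\delta$ be the set of integers within $\sigma/\sqrt\delta$ of $\mu$, so that $|I_\delta|\le1+2\sigma/\sqrt\delta$. Then $\Pr[S\notin I_\delta]\le\delta$, and every mass function $q$ satisfies*
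$$d_{\mathrm{TV}}(p,q)\le\delta+\sum_{x\in I_\delta}|p(x)-q(x)|.$$

*Proof.* Apply Chebyshev's inequality, and use $\max\{p-q,0\}\le p$ outside $I_\delta$. ∎

**Fact 2.3.** *The mass function $B$ of $\mathrm{Bin}(N,\frac12)$ satisfies*
$$\tfrac12\sum_{x\in\mathbb Z}|B(x+1)-B(x)|=\|B\|_\infty\le(N+1)^{-1/2}.$$

*Proof.* The equality holds because $B$ is unimodal. With $r=\lceil N/2\rceil$,
$$\|B\|_\infty^2=\prod_{l=1}^r\Big(\frac{2l-1}{2l}\Big)^2\le\prod_{l=1}^r\frac{2l-1}{2l+1}=\frac1{2r+1}.\qquad∎$$

## 3 Proof of the Structural Result

We may assume $\sigma>0$. Let $\varphi(t)=\mathbf E\,e^{itS}$. Let $\gamma$ be the density of $N(\mu,\sigma^2)$, and let $g(t)=e^{i\mu t-\sigma^2t^2/2}$ be its characteristic function. Put $\Theta=\{2\pi l/c:0\le l<c\}$, where $c$ is the dominant step.

### 3.1 Separating the residue from the size

**Lemma 3.1.** *For $\theta\in\Theta$ and $|t|\le\pi/c$,*
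$$|\varphi(\theta+t)-\varphi(\theta)g(t)|\le3\big(k^2|t|+k\sigma^2|t|^3\big)\,e^{-\sigma^2t^2/(5k)}.$$

*Proof.* Let $X_j$ have characteristic function $\varphi_j$ and variance $\sigma_j^2$. Let $g_j$ be the characteristic function of the normal distribution with the same mean and variance as $X_j$. Set
$$A_j=\varphi_j(\theta+t),\qquad B_j=\varphi_j(\theta)g_j(t),\qquad\rho_j=|\varphi_j(\theta)|.$$
We must compare $\prod_jA_j$ with $\prod_jB_j$.

*Size of the factors.* Put $v_j=\Pr[\,|X_j-X_j'|=c\,]$ and $\lambda_j=e^{-v_jc^2t^2/10}$. Since $c\theta\in2\pi\mathbb Z$ and $1-\cos u\ge u^2/5$ for $|u|\le\pi$,
$$|A_j|^2=\mathbf E\cos\big((\theta+t)(X_j-X_j')\big)\le1-v_j(1-\cos ct)\le\lambda_j^2.$$
Also $|B_j|\le\rho_j\lambda_j$, because $2\sigma_j^2\ge c^2v_j$. Note that $\lambda_j\ge e^{-\pi^2/10}\ge1/3$, and that $\prod_j\lambda_j\le e^{-\sigma^2t^2/(5k)}$ by (1).

*Difference of the factors.* Let $\zeta=e^{i\theta X_j}$ and $\zeta'=e^{i\theta X_j'}$. These are $c$-th roots of unity, so they are either equal or at least $4/c$ apart. Hence
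$$\mathbf E|\zeta-\zeta'|\le\tfrac c4\,\mathbf E|\zeta-\zeta'|^2=\tfrac c2(1-\rho_j^2)\le k(1-\rho_j).$$
Since $|e^{itX_j}-e^{itX_j'}|\le k|t|$, it follows that
$$|\varphi_j(\theta+t)-\varphi_j(\theta)\varphi_j(t)|=\tfrac12\Big|\mathbf E\big[(\zeta-\zeta')(e^{itX_j}-e^{itX_j'})\big]\Big|\le k^2|t|(1-\rho_j).$$
The variable $X_j$ and its normal counterpart have equal first two moments, and each has third absolute central moment at most $2k\sigma_j^2$. After centering, Taylor's theorem gives $|\varphi_j(t)-g_j(t)|\le k\sigma_j^2|t|^3$. Therefore
$$|A_j-B_j|\le k^2|t|(1-\rho_j)+k\sigma_j^2|t|^3.$$

*Telescoping.* Exchanging one factor at a time gives
$$\begin{aligned}
\Big|\prod_jA_j-\prod_jB_j\Big|&\le\sum_j|A_j-B_j|\prod_{l<j}|B_l|\prod_{l>j}|A_l|\\
&\le3e^{-\sigma^2t^2/(5k)}\sum_j\rho_1\cdots\rho_{j-1}\big(k^2|t|(1-\rho_j)+k\sigma_j^2|t|^3\big).
\end{aligned}$$
The lemma follows from $\sum_j\rho_1\cdots\rho_{j-1}(1-\rho_j)=1-\rho_1\cdots\rho_n\le1$ and $\sum_j\sigma_j^2=\sigma^2$. ∎

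### 3.2 The limit theorem

Let $Y$ be distributed as $S\bmod c$. Let $Z$ be an independent discretized normal with parameters $\mu/c$ and $\sigma^2/c^2$.

**Theorem 3.2.** *For every integer $x$, $\ \big|\Pr[S=x]-\Pr[cZ+Y=x]\big|=O(k^4/\sigma^2)$.*

*Proof.* Let $R=\Pr[S\equiv x\pmod c]$, so that $cR=\sum_{\theta\in\Theta}e^{-i\theta x}\varphi(\theta)$. Fourier inversion on $\mathbb Z$ and on $\mathbb R$ gives
$$\begin{aligned}
p(x)&=\frac1{2\pi}\sum_{\theta\in\Theta}\int_{-\pi/c}^{\pi/c}\varphi(\theta+t)\,e^{-i(\theta+t)x}\,dt,\\
cR\,\gamma(x)&=\frac1{2\pi}\sum_{\theta\in\Theta}\int_{\mathbb R}\varphi(\theta)g(t)\,e^{-i(\theta+t)x}\,dt.
\end{aligned}$$
Subtract these. For $|t|\le\pi/c$, use Lemma 3.1. For $|t|>\pi/c$ we have $k^2|t|\ge1$, so the bound in that lemma also dominates $|\varphi(\theta)g(t)|$. Thus
$$|p(x)-cR\,\gamma(x)|\le\frac{3c}{2\pi}\int_{\mathbb R}\big(k^2|t|+k\sigma^2|t|^3\big)e^{-\sigma^2t^2/(5k)}\,dt=\frac{3c}{2\pi}\cdot\frac{30k^3}{\sigma^2}.$$

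On the other hand, with $z=\lfloor x/c\rfloor$,
$$\Pr[cZ+Y=x]=R\int_{cz-c/2}^{cz+c/2}\gamma(u)\,du.$$
In this integral $|u-x|\le2c$, and $|\gamma'|\le1/\sigma^2$ everywhere. So the right side is within $2c^2/\sigma^2$ of $cR\,\gamma(x)$. ∎

The next statement implies Corollary 4.5 of [DDO+13].

**Corollary 3.3.** $d_{\mathrm{TV}}(S,cZ+Y)=O\big((k^4/\sigma)^{2/3}\big)$.

*Proof.* We may assume that $\delta=(k^4/\sigma)^{2/3}$ is less than $1$. Then $|I_\delta|\le3\sigma/\sqrt\delta$. By Fact 2.2 and Theorem 3.2, the distance is at most $\delta+O\big(k^4/(\sigma\sqrt\delta)\big)=O(\delta)$. ∎

*Proof of Theorem 1.2.* If $\sigma\ge k^4/(3\epsilon^{3/2})$, Corollary 3.3 gives the second alternative. Otherwise $|I_\epsilon|\le1+2k^4/(3\epsilon^2)\le k^4/\epsilon^2$, and conditioning $S$ to lie in $I_\epsilon$ gives the first. ∎

## 4 Learning by Counting Collisions

This section proves Theorem 1.1 from Section 2 alone. We first show that $p$ is smooth along the dominant step. We then describe the algorithm, bound its error for a fixed cell length, and check that it chooses a suitable length.

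### 4.1 Smoothness along the dominant step.

Put $s=\max\{1,\sqrt w\}$. By (1),
$$2\sigma^2\le k^3s^2.\tag{2}$$

**Lemma 4.1.** *We have $\|p\|_\infty\le1/s$ and $\sum_x|p(x+c)-p(x)|\le2/s$.*

*Proof.* Generate $S$ by drawing all the pairs $(X_j,X_j')$, keeping one member of each pair according to a fair coin, and adding the kept values. Let $N$ be the number of pairs with $|X_j-X_j'|=c$. Condition on everything except the coins of those $N$ pairs. The sum is then a constant plus $c\cdot\mathrm{Bin}(N,\frac12)$. By Fact 2.3 and the triangle inequality, both $\|p\|_\infty$ and $\frac12\sum_x|p(x+c)-p(x)|$ are at most $\mathbf E(N+1)^{-1/2}$.

Now $N$ is a sum of independent indicators and has mean $w$, so $\mathbf E\,u^N\le e^{-w(1-u)}$ for $0\le u\le1$. Hence
$$\big(\mathbf E(N+1)^{-1/2}\big)^2\le\mathbf E\frac1{N+1}=\int_0^1\mathbf E\,u^N\,du\le\int_0^1e^{-w(1-u)}\,du\le\frac1{s^2}.\qquad∎$$

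### 4.2 The algorithm.

Given a length $L\ge1$ and a step $a\ge1$, the *$a$-cells* are the progressions
$$\{r+a(qL+l):0\le l<L\},\qquad 0\le r<a,\quad q\in\mathbb Z.$$
They partition $\mathbb Z$. The cell containing $x$ has the label $(r,q)=(x\bmod a,\lfloor x/(aL)\rfloor)$.

> **Algorithm `Most-Collisions`.** Set $M=\lceil10^5k^3/\epsilon^{5/2}\rceil$ and $m=M^2$.
>
> 1. Draw two samples, let $D$ be the distance between them, and set $L=1+\lfloor D/M\rfloor$.
> 2. Draw $m$ new samples. Among the steps $1,\dots,k-1$, choose a step $b$ for which the most pairs of these samples share a $b$-cell.
> 3. Output the histogram $h$ in which each of the $m$ samples spreads mass $1/m$ evenly over its $b$-cell.

**Lemma 4.2.** *Conditioned on any value of $L$,*
$$\mathbf E\|p-h\|_2^2\le\frac{4(L-1)}{s^2}+\frac{2k}{s\sqrt m}+\frac{2k}{mL}.$$

*Proof.* Let $P_a$ replace a function by its average on each $a$-cell. This is the orthogonal projection of $\ell_2(\mathbb Z)$ onto the functions that are constant on $a$-cells. Let $\hat p$ be the empirical distribution of the $m$ samples, so that $h=P_b\hat p$, and write $\Delta=\hat p-p$.

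The number of ordered pairs of samples sharing an $a$-cell, counting each sample paired with itself, is $m^2L\|P_a\hat p\|_2^2$. So by Pythagoras, $b$ minimizes $\|\hat p-P_a\hat p\|_2$ over $a$. In particular,
$$\|\hat p-h\|_2\le\|\hat p-P_c\hat p\|_2\le\|\hat p-P_cp\|_2.$$
Square the two ends, substitute $\hat p=p+\Delta$, and then use $h=P_bp+P_b\Delta$:
$$\begin{aligned}
\|p-h\|_2^2&\le\|p-P_cp\|_2^2+2\langle\Delta,\,h-P_cp\rangle\\
&=\|p-P_cp\|_2^2+2\langle\Delta,\,P_bp-P_cp\rangle+2\|P_b\Delta\|_2^2\\
&\le\|p-P_cp\|_2^2+2\sum_{a=1}^{k-1}\big|\langle\Delta,\,P_ap-P_cp\rangle\big|+2\sum_{a=1}^{k-1}\|P_a\Delta\|_2^2.
\end{aligned}$$
We bound the three terms in turn. By Lemma 4.1, $p$ and every $P_ap$ take values in $[0,1/s]$.

*First term.* It vanishes if $L=1$, so let $L\ge2$. At each of the $L$ points of a $c$-cell $C$, we have $|p-P_cp|\le\sum_{y\in C}|p(y+c)-p(y)|$. Lemma 4.1 then gives $\|p-P_cp\|_1\le2L/s$. Since $\|p-P_cp\|_\infty\le1/s$, the first term is at most $2L/s^2\le4(L-1)/s^2$.

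*Second term.* The function $f=P_ap-P_cp$ does not depend on the $m$ samples, and $|f|\le1/s$. The quantity $\langle\Delta,f\rangle$ is its empirical mean minus its true mean. This has variance at most $1/(s^2m)$, so $\mathbf E|\langle\Delta,f\rangle|\le1/(s\sqrt m)$.

*Third term.* The vector $P_a\hat p$ is an average of $m$ independent vectors, each with mean $P_ap$ and squared norm $1/L$. So $\mathbf E\|P_a\Delta\|_2^2\le1/(mL)$. ∎

### 4.3 Proof of Theorem 1.1

*The cell length.* By (2), $\mathbf ED^2=2\sigma^2\le k^3s^2$, so $\Pr[D>5k^{3/2}s]\le1/25$. Given the first sample, the event $D+1<s/50$ confines the second sample to at most $s/25$ integers. Since $\|p\|_\infty\le1/s$, this event also has probability at most $1/25$. Outside these two events,
$$L-1\le\frac DM\le\frac{5k^{3/2}s}M\qquad\text{and}\qquad L\ge\frac{D+1}M\ge\frac s{50M}.$$

*The error.* For any such $L$, Lemma 4.2 with $m=M^2$ gives
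$$\mathbf E\|p-h\|_2^2\le\frac{20k^{3/2}+2k+100k}{Ms}\le\frac{122\,k^{3/2}}{Ms}.$$
By Markov's inequality, $\|p-h\|_2^2\le6100\,k^{3/2}/(Ms)$, except with total probability at most $\frac1{25}+\frac1{25}+\frac1{50}=\frac1{10}$.

Suppose this bound holds. By (2), $|I_{\epsilon/2}|\le3k^{3/2}s/\sqrt\epsilon$. Apply Fact 2.2 and Cauchy–Schwarz. The factor $s$ cancels, and with it all dependence on $n$:
$$d_{\mathrm{TV}}(p,h)\le\frac\epsilon2+\sqrt{|I_{\epsilon/2}|\cdot\|p-h\|_2^2}\le\frac\epsilon2+\sqrt{\frac{18300\,k^3}{M\sqrt\epsilon}}\le\epsilon.$$

*The cost.* The algorithm draws $m+2=O(k^6/\epsilon^5)$ samples. It counts the collisions for each step by sorting the cell labels, using $O(km\log m)$ integer operations in all. Every integer involved is at most $\mathrm{poly}(n,k,1/\epsilon)$, so it occupies $O(\log(k/\epsilon))$ words. The running time is therefore $\widetilde O(k^7/\epsilon^5)$. The numbers $b$ and $L$ together with the $m$ samples form a succinct description of a random variable $\widetilde S$ with mass function $h$. ∎
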